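\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{A Log-Euclidean Barrier for\\ Multiplicative Multivariate Fidelities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Uhlmann fidelity is the largest function of two quantum states that satisfies data processing, symmetry, faithfulness, the direct-sum property, and multiplicativity under tensor products. We ask what takes its place for $r\geq3$ states. Our main result is that every function of $r\geq3$ finite-dimensional states with these five properties is at most the multivariate log-Euclidean fidelity whenever its arguments take at most two distinct values. The log-Euclidean fidelity has all five properties, so the bound is attained. In particular, repeating the arguments of such a function never produces the Uhlmann fidelity, the Holevo fidelity, or any other $z$-fidelity with finite $z$. The restriction to two distinct values cannot be removed. For arbitrary tuples, we instead bound the $r$th power of the function in terms of the log-Euclidean Chernoff divergence, and the power $r$ is optimal. It follows that all such functions vanish exactly when the supports of the states intersect trivially, and that none of them is continuous. Lastly, we drop symmetry and the direct-sum property, and we show that a normalized multiplicative function that satisfies data processing and is continuous on qubit states is a product of bivariate functions.
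\end{abstract}

\tableofcontents

\section{Introduction}

The fidelity of two quantum states obeys two simple composition rules. It averages over a classical flag shared by the states, and it multiplies over independent systems. For probability distributions, both rules survive the passage to more than two arguments: they hold for the Matusita fidelity~\cite{Mat67}
\begin{equation}\label{eq:matusita}
F_r(p_1,\ldots,p_r):=\sum_x\big(p_1(x)\cdots p_r(x)\big)^{1/r}.
\end{equation}
This quantity is continuous, and it contains the bivariate fidelity, since $F_4(p,p,q,q)=F_2(p,q)$.

Nuradha, Mishra, Leditzky, and Wilde~\cite{NMLW24} began a systematic study of quantum multivariate fidelities. Several of their proposals are continuous and extend the Uhlmann fidelity, but these are not multiplicative. Their log-Euclidean fidelity is multiplicative, but it vanishes on any two distinct pure states. It is natural to wonder whether a better multiplicative quantity has been overlooked. We therefore ask the following question.
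\begin{quote}
Is there a multiplicative multivariate fidelity that returns the Uhlmann fidelity of $\rho$ and $\sigma$ on the tuple $(\rho,\rho,\sigma,\sigma)$? If not, how large can it be there?
\end{quote}
We show that, under the axioms of~\cite{NMLW24} listed in Definition~\ref{def:mult}, the answer to the first part is no, and that the largest possible value is exactly the log-Euclidean one.

\subsection{Bivariate and multivariate multiplicative fidelities}

For two states there are many multiplicative fidelities. The $z$-fidelities, with $z\geq1/2$, decrease from the Uhlmann fidelity $F$ at $z=1/2$, through the Holevo fidelity at $z=1$, to the log-Euclidean fidelity as $z\to\infty$~\cite{AD15,NMLW24}. Matsumoto's geometric fidelity lies below all of them. Every extension of the classical fidelity that satisfies data processing lies between the geometric and Uhlmann fidelities~\cite{FC95,Mat10}. In this picture the log-Euclidean fidelity is an intermediate quantity.

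For more states, the classical theory is given in~\cite{FFHT23}. One family of quantum constructions inserts a matrix geometric mean into a bivariate R\'enyi divergence~\cite{BV21,FLO21}. This retains the Petz or sandwiched divergence as a special case, but it treats one argument differently from the others. Another family consists of the barycentric R\'enyi divergences of Mosonyi, Bunth, and Vrana~\cite{MBV22}; see also~\cite{Mos26}. When they are generated by additive monotone relative entropies, they are no smaller than the log-Euclidean divergence, because the Umegaki relative entropy is the smallest such generator. This is the closest precedent for our bound, and it concerns that particular construction.

On the axiomatic side, Haapasalo~\cite{Haa25} showed that additive monotone divergences are mixtures of special ones, which include the logarithms of functions obeying both composition rules. A recent preprint on the characterization of additive quantum R\'enyi divergences~\cite{Char26} contains a representation theorem for order-preserving, tensor-multiplicative matrix means. Our proofs use no representation theorem. We are not aware of an earlier result that derives a log-Euclidean bound from permutation symmetry.

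\subsection{Contributions}

Let $\FF$ be a function of $r\geq3$ states that satisfies data processing, symmetry, faithfulness, the direct-sum property, and multiplicativity. Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:intro}
\FF(\underbrace{\rho,\ldots,\rho}_{k},\underbrace{\sigma,\ldots,\sigma}_{r-k})\leq\Tr\exp\!\Big(\frac kr\ln\rho+\frac{r-k}{r}\ln\sigma\Big).
\end{equation}
The bound is attained by the log-Euclidean fidelity, and it is false for $r=2$. It gives the log-Euclidean R\'enyi divergence of rational order in $(0,1)$ an extremal characterization, as the smallest divergence obtained from such an $\FF$ by repeating arguments (Corollary~\ref{cor:noz}).

For arbitrary tuples, Theorem~\ref{thm:general} bounds $\FF^r$ in terms of the log-Euclidean Chernoff divergence. This determines the zeros of $\FF$ and shows that $\FF$ is discontinuous (Corollary~\ref{cor:zeros}). If $\FF$ is twice continuously differentiable near a tuple of equal invertible states, then it is bounded there by the log-Euclidean fidelity to second order, in every direction (Corollary~\ref{cor:hessian}). Globally, $\FF$ can exceed the log-Euclidean fidelity on tuples with three or more distinct entries (Proposition~\ref{prop:three}).

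Both theorems follow from one principle (Proposition~\ref{prop:key}). For $r\geq3$, operators that form a measurement only approximately bound $\FF$ as well as a true measurement does, at the level of exponents. The reason for the threshold is that the permutations of two labels preserve a line of zero-sum vectors, whereas the permutations of three or more labels do not.

Finally, Theorem~\ref{thm:pairwise} shows what remains if one insists on continuity. A normalized multiplicative function that satisfies data processing and is continuous on qubit states factors into bivariate functions. Neither symmetry nor the direct-sum property is needed for this.

Some tools are borrowed. Universal symmetric states come from~\cite{CKR09,HT16}, and they have been used for log-Euclidean and barycentric quantities in~\cite{MO17,Mos26}. The fact that finitely many copies of suitable pure states allow one hypothesis to be excluded with certainty is due to Pusey, Barrett, and Rudolph~\cite{PBR12}. Lemma~\ref{lem:split} is an operator version of the splitting of a diagonally dominant matrix into positive $2\times2$ pieces~\cite{BCPT05}. Decompositions of this type were linked to the exclusion of pure states in~\cite{JRS25}.

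\subsection{Paper organization}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:axioms} introduces the axioms. Section~\ref{sec:barrier} presents the two bounds, their consequences, and their limitations. Section~\ref{sec:pairwise} treats continuous multiplicative fidelities, and Section~\ref{sec:conclusion} lists open questions. The longer proofs are in the appendix.

\section{Notations and background}\label{sec:notation}

All Hilbert spaces are finite dimensional. We write $\|\cdot\|$ for the operator norm, $\one(X\geq a)$ for a spectral projection of a Hermitian operator $X$, and $[r]:=\{1,\ldots,r\}$. A \emph{tuple} $A=(A_1,\ldots,A_r)$ consists of positive semi-definite (PSD) operators on a common space. Direct sums, tensor products, and channels act on tuples entry by entry. The notation $(\rho^{\times k},\sigma^{\times(r-k)})$ means $k$ entries equal to $\rho$, followed by $r-k$ entries equal to $\sigma$. For $u\in\mathbb R^r$, we set $\bar u:=\frac1r\sum_iu(i)$.

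For a probability vector $s$ and a positive definite tuple $A$, the log-Euclidean divergence and fidelity are
\begin{equation}
H_s(A):=-\ln\Tr\exp\!\Big(\sum_is_i\ln A_i\Big),\qquad
F^\flat_r(A):=\Tr\exp\!\Big(\frac1r\sum_i\ln A_i\Big).
\end{equation}
For general tuples, one replaces $A_i$ by $A_i+\delta I$ and lets $\delta\downarrow0$. The function $F^\flat_r$ is symmetric, monotone and homogeneous of degree $1/r$ in each argument, additive under direct sums, and multiplicative. It satisfies data processing and is faithful on states~\cite[Section~5]{NMLW24}. The quantity $\sup_sH_s$ is the log-Euclidean Chernoff divergence~\cite{JMMW24}.

For $\alpha\in(0,1)$ and $z\in(0,\infty)$, set
\begin{equation}
Q^\flat_\alpha(\rho,\sigma):=e^{-H_{(\alpha,1-\alpha)}(\rho,\sigma)},\qquad
Q_{\alpha,z}(\rho,\sigma):=\Tr\Big[\big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\big)^z\Big].
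\end{equation}
The $z$-fidelity is $Q_{1/2,z}$, and the Uhlmann fidelity is $F=Q_{1/2,1/2}$. If $\rho$ and $\sigma$ are invertible and do not commute, then~\cite{Hia94}
\begin{equation}\label{eq:GT}
Q^\flat_\alpha(\rho,\sigma)<Q_{\alpha,z}(\rho,\sigma).
\end{equation}

The geometric mean $A\#B$ of PSD operators is symmetric, is homogeneous of degree $1/2$ in each argument, and respects direct sums and tensor products. It satisfies $\mathcal N(A\#B)\leq\mathcal N(A)\#\mathcal N(B)$ for every channel $\mathcal N$; see~\cite[Chapter~4]{Bha07}.

\section{Multiplicative multivariate fidelities}\label{sec:axioms}

The first four properties below are taken from the list of desired properties in~\cite{NMLW24}. The fifth is the one whose cost we want to determine.

\begin{definition}[Multiplicative multivariate fidelity]\label{def:mult}
Let $r\geq2$. A function $\FF$ from $r$-tuples of states, in all finite dimensions, to $[0,1]$ is a \emph{multiplicative multivariate fidelity} if it has the following properties.
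\begin{enumerate}
\item[(i)] Data processing: $\FF(\rho_1,\ldots,\rho_r)\leq\FF(\mathcal N(\rho_1),\ldots,\mathcal N(\rho_r))$ for every channel $\mathcal N$.
\item[(ii)] Symmetry: $\FF$ is invariant under permutations of its arguments.
\item[(iii)] Faithfulness: $\FF(\rho_1,\ldots,\rho_r)=1$ if and only if $\rho_1=\cdots=\rho_r$.
\item[(iv)] Direct-sum property: for every probability distribution $p$,
\[
\FF\Big(\bigoplus_xp(x)\rho^x_1,\ldots,\bigoplus_xp(x)\rho^x_r\Big)=\sum_xp(x)\FF(\rho^x_1,\ldots,\rho^x_r).
\]
\item[(v)] Multiplicativity: $\FF(\rho_1\otimes\sigma_1,\ldots,\rho_r\otimes\sigma_r)=\FF(\rho_1,\ldots,\rho_r)\,\FF(\sigma_1,\ldots,\sigma_r)$.
\end{enumerate}
\end{definition}

We assume neither continuity nor a particular value on commuting states. The latter is forced, as the next statement shows.

\begin{proposition}[Extension to PSD operators]\label{prop:ext}
Every multiplicative multivariate fidelity $\FF$ extends to a nonnegative symmetric function $\Phi$ on all tuples of PSD operators such that
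\begin{equation}
\Phi(A\oplus B)=\Phi(A)+\Phi(B),\qquad\Phi(A\otimes B)=\Phi(A)\Phi(B),\qquad\Phi(A)\leq\Phi(\mathcal N(A))
\end{equation}
for every channel $\mathcal N$. On scalars, $\Phi(t_1,\ldots,t_r)=(t_1\cdots t_r)^{1/r}$. In particular, $\FF$ equals the Matusita fidelity~\eqref{eq:matusita} on commuting states.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:ext}.
\end{proof}

Multiplicativity shows that $\Phi$ is homogeneous of degree $1/r$ in each argument. We apply data processing to the trace, to an instrument, and to the channel that adds two blocks, which gives
\begin{align}
\Phi(A)&\leq\prod\nolimits_i(\Tr A_i)^{1/r},\label{eq:trace}\\
\Phi(A)&\leq\sum\nolimits_x\Phi(K_xAK_x^\dagger)\qquad\text{if }\sum\nolimits_xK_x^\dagger K_x=I,\label{eq:instrument}\\
\Phi(A)&\leq\Phi(A)+\Phi(B)\leq\Phi(A+B).\label{eq:monotone}
\end{align}
For $r=2$, the Uhlmann fidelity satisfies Definition~\ref{def:mult}. It is the largest function that does so, by Proposition~\ref{prop:ext} and the Fuchs--Caves theorem~\cite{FC95}.

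\section{The log-Euclidean barrier}\label{sec:barrier}

\subsection{Upper bounds}

\begin{theorem}[Tuples with two distinct states]\label{thm:main}
Let $r\geq3$, and let $\FF$ be a multiplicative multivariate fidelity. For all states $\rho,\sigma$ and all $k\in[r-1]$,
\begin{equation}\label{eq:main}
\FF(\rho^{\times k},\sigma^{\times(r-k)})\leq Q^\flat_{k/r}(\rho,\sigma).
\end{equation}
Equality holds for $\FF=F^\flat_r$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{theorem}[Arbitrary tuples]\label{thm:general}
Let $r\geq3$, and let $\FF$ be a multiplicative multivariate fidelity. For all states $\rho_1,\ldots,\rho_r$,
\begin{equation}\label{eq:general}
\FF(\rho_1,\ldots,\rho_r)^r\leq\exp\!\Big(-\sup_sH_s(\rho_1,\ldots,\rho_r)\Big)\leq F^\flat_r(\rho_1,\ldots,\rho_r).
\end{equation}
The first inequality becomes false if the power $r$ is replaced by any smaller number.
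\end{theorem}

\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\subsection{Approximate measurements}

The usual way to bound a fidelity from above is to measure the states. This alone cannot prove~\eqref{eq:main}: every measurement of $n$ copies of $(\rho,\rho,\sigma,\sigma)$ leaves a Matusita fidelity of at least $F(\rho,\sigma)^n$. We therefore relax the normalization of the measurement.

\begin{definition}[Rates of an approximate measurement]\label{def:rates}
Let $(A^n)_n$ be a sequence of tuples, and let $(u_x)_{x\in\mathcal X}$ be a finite family of vectors in $\mathbb R^r$. The sequence \emph{admits the rates} $(u_x)_x$ if there are PSD operators $M^n_x$ and a constant $C$ such that
\begin{equation}
\lim_{n\to\infty}\Big\|\sum\nolimits_xM^n_x-I\Big\|=0
\qquad\text{and}\qquad
\Tr[M^n_xA^n_i]\leq Ce^{-nu_x(i)}
\end{equation}
for all $x$, all $i$, and all large $n$.
\end{definition}

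The normalization error may tend to zero arbitrarily slowly, while the probabilities may be exponentially small. Renormalizing the operators $M^n_x$ can thus destroy the rates. For $r\geq3$, one may nevertheless argue as if they were normalized.

\begin{proposition}[Bound from approximate measurements]\label{prop:key}
Let $r\geq3$, and let $\Phi$ be as in Proposition~\ref{prop:ext}. If $(A^n)_n$ admits the rates $(u_x)_x$, then
\begin{equation}
\liminf_{n\to\infty}-\frac1n\ln\Phi(A^n)\geq\min_x\bar u_x.
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

The proof alternates two operations. An exact instrument reduces any number of outcomes to two, by the following lemma. Tensoring with a permuted copy then creates four outcomes whose rates are closer together per copy.

\begin{lemma}[Reduction to two outcomes]\label{lem:split}
Suppose that $(A^n)_n$ admits the rates $(u_x)_{x\in\mathcal X}$, with $|\mathcal X|\geq2$. For all large $n$ there are operators $K^n_{xy}$, one for each unordered pair of distinct $x,y\in\mathcal X$, such that $\sum_{\{x,y\}}(K^n_{xy})^\dagger K^n_{xy}=I$ and each sequence $\big(K^n_{xy}A^n(K^n_{xy})^\dagger\big)_n$ admits the two rates $u_x,u_y$.
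\end{lemma}

\begin{proof}
See Appendix~\ref{app:split}.
\end{proof}

\subsection{Consequences}

In this subsection, $r\geq3$ and $\FF$ is a multiplicative multivariate fidelity.

\begin{corollary}[No extension of the $z$-fidelities]\label{cor:noz}
Let $k\in[r-1]$ and $\alpha=k/r$. Among the R\'enyi divergences of the form
\begin{equation}
\frac1{\alpha-1}\ln\FF(\rho^{\times k},\sigma^{\times(r-k)}),
\end{equation}
the log-Euclidean divergence $\frac1{\alpha-1}\ln Q^\flat_\alpha$ is the smallest. For every non-commuting invertible pair and every $z\in(0,\infty)$,
\begin{equation}
\FF(\rho^{\times k},\sigma^{\times(r-k)})<Q_{\alpha,z}(\rho,\sigma).
\end{equation}
Hence the Petz and sandwiched R\'enyi divergences, and the Uhlmann and Holevo fidelities, do not arise in this way.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with~\eqref{eq:GT}.
\end{proof}

\begin{corollary}[Zeros and discontinuities]\label{cor:zeros}
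We have $\FF(\rho_1,\ldots,\rho_r)=0$ if and only if $\bigcap_i\operatorname{supp}\rho_i=\{0\}$. Moreover, $\FF$ is discontinuous at $(\rho,\ldots,\rho)$ for every singular state $\rho$.
\end{corollary}

\begin{proof}
If a unit vector $\psi$ lies in all the supports, then $\rho_i\geq t|\psi\rangle\langle\psi|$ for all $i$ and some $t>0$, so $\FF\geq t$ by~\eqref{eq:monotone}. Otherwise, the projections $N_i$ onto the kernels have a positive definite sum. Since
\[
\ln(\rho_i+\delta I)\leq\ln(1+\delta)\,I+N_i\ln\tfrac\delta{1+\delta},
\]
we get $F^\flat_r=0$, and so $\FF=0$ by Theorem~\ref{thm:general}.

For the second claim, let $\psi$ be an eigenvector of $\rho$ with eigenvalue $p>0$. Obtain $\rho'$ from $\rho$ by rotating $\psi$ through a small nonzero angle towards a vector in the kernel. The direct-sum property and the first claim give $\FF(\rho',\rho,\ldots,\rho)=1-p$, however small the angle is.
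\end{proof}

\begin{corollary}[Second-order optimality]\label{cor:hessian}
Let $\rho$ be invertible, and suppose that $\FF$ is twice continuously differentiable near $(\rho,\ldots,\rho)$. For all traceless Hermitian $Z_1,\ldots,Z_r$, as $t\to0$,
\begin{equation}
\FF(\rho+tZ_1,\ldots,\rho+tZ_r)\leq F^\flat_r(\rho+tZ_1,\ldots,\rho+tZ_r)+o(t^2).
\end{equation}
\end{corollary}

\begin{proof}
Since $\FF$ is maximal at $(\rho,\ldots,\rho)$, the left-hand side is $1-t^2q(Z_1,\ldots,Z_r)+o(t^2)$ for a quadratic form $q$. This form is permutation invariant and vanishes when all $Z_i$ are equal. Hence
\[
q(Z_1,\ldots,Z_r)=\frac r{r-1}\sum_iq(Z_i-\bar Z,0,\ldots,0),\qquad\bar Z:=\frac1r\sum_iZ_i.
\]
The same holds for $F^\flat_r$, and Theorem~\ref{thm:main} with $k=1$ compares the two sums term by term.
\end{proof}

\subsection{Sharpness of the assumptions}

It is tempting to guess that $\FF\leq F^\flat_r$ on all tuples. This is false. Our counterexample uses pairwise geometric means, as in the Ando--Li--Mathias iteration~\cite{ALM04}. It is in the spirit of Yamazaki's observation that their mean need not be a contraction when the logarithms of its arguments have a negative semi-definite sum~\cite{Yam12}.

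\begin{proposition}[More than two distinct states]\label{prop:three}
Let $r\geq3$ and $m=\binom r2$. Then
\begin{equation}
\FF'(\rho_1,\ldots,\rho_r):=F^\flat_m\big((\rho_i\#\rho_j)_{i<j}\big)
\end{equation}
is a multiplicative multivariate fidelity, and the ratio $\FF'/F^\flat_r$ is unbounded on invertible qubit states.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:three}.
\end{proof}

\begin{remark}[Dropping one axiom]
For $r=4$, each of the following functions equals $F(\rho,\sigma)$ on $(\rho,\rho,\sigma,\sigma)$ and satisfies all but one of the axioms.
\begin{itemize}
\item $F(\rho_1\#\rho_2,\rho_3\#\rho_4)$ lacks only symmetry. Here $F(A,B)=\|\sqrt A\sqrt B\|_1$ for PSD operators.
\item $\prod_{i<j}F(\rho_i,\rho_j)^{1/4}$ lacks only the direct-sum property.
\item The measured Matusita fidelity of~\cite{NMLW24} lacks only multiplicativity.
\end{itemize}
\end{remark}

\section{Continuous multiplicative fidelities}\label{sec:pairwise}

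By Corollary~\ref{cor:zeros}, continuity is incompatible with Definition~\ref{def:mult} for $r\geq3$. The product of pairwise Uhlmann fidelities shows that it can be restored by giving up the direct-sum property. The next theorem shows that products over pairs are the only possibility, even without symmetry. We call a function \emph{normalized} if it takes values in $[0,1]$ and equals one on tuples of equal states.

\begin{theorem}[Pairwise factorization]\label{thm:pairwise}
Let $\FF$ be a normalized multiplicative function of $r\geq3$ states that satisfies data processing. Suppose that $\FF$ is positive on at least one tuple of pairwise distinct pure states. Then there are normalized multiplicative bivariate functions $f_{ij}$ satisfying data processing such that, for all states,
\begin{equation}
\FF(\rho_1,\ldots,\rho_r)=\prod_{i<j}f_{ij}(\rho_i,\rho_j).
\end{equation}
Furthermore, $\FF$ does not reduce to the Matusita fidelity on commuting states. The positivity assumption holds whenever $\FF$ is continuous on tuples of qubit states.
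\end{theorem}

\begin{proof}
See Appendix~\ref{app:pairwise}.
\end{proof}

\section{Concluding remarks and future directions}\label{sec:conclusion}

We determined how large a multiplicative multivariate fidelity can be on tuples with two distinct entries. For $r=2$ the answer is the Uhlmann fidelity, and for every $r\geq3$ it is the log-Euclidean fidelity. The zeros and the discontinuity of the log-Euclidean fidelity are therefore shared by every function that satisfies the same five axioms.

Our results leave the following questions open.
\begin{enumerate}
\item For even $r\geq4$, Theorem~\ref{thm:main} shows that $f\leq Q^\flat_{1/2}$ is necessary for a multiplicative bivariate fidelity $f$ to have the form $\FF(\rho^{\times r/2},\sigma^{\times r/2})$. Is it sufficient?
\item What is the largest $c_r$ such that $\FF\leq(F^\flat_r)^{c_r}$ for all multiplicative multivariate fidelities and all tuples? Theorem~\ref{thm:general} and Proposition~\ref{prop:three} give $1/r\leq c_r<1$. Is $c_r$ bounded away from zero?
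\item Is there a similar barrier for multiplicative fidelities of three or more channels?
\end{enumerate}

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:ext} (Extension to PSD operators)}\label{app:ext}

Call a tuple \emph{balanced} if its entries have equal traces, and extend $\FF$ to balanced tuples by homogeneity. By data processing, $\FF$ agrees on any two tuples that channels convert into each other. In particular, it is invariant under isometries. On balanced tuples, $\FF$ is thus additive under direct sums, multiplicative, and symmetric, and it satisfies data processing.

Call a tuple \emph{revealing} if its entries have mutually orthogonal supports. Two revealing tuples with the same list of traces can be converted into each other, by measuring the supports and preparing the required state. Let $O:=(|1\rangle\langle1|,\ldots,|r\rangle\langle r|)$. Both $O$ and $O\otimes O$ are revealing, so $\FF(O)=\FF(O)^2$. Faithfulness gives $\FF(O)=0$.

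Given any tuple $A$, choose a revealing tuple $R$ such that $A\oplus R$ is balanced, and set
\begin{equation}
\Phi(A):=\FF(A\oplus R).
\end{equation}
Let $R'$ be another choice. Up to exchanging $R$ and $R'$, we have $\Tr R'_i=\Tr R_i+t$ for some $t\geq0$ independent of $i$. Then $A\oplus R'$ and $A\oplus R\oplus tO$ can be converted into each other. Since $\FF(tO)=0$, the function $\Phi$ is well defined. Taking $R=0$ shows that it extends $\FF$.

Nonnegativity and symmetry are clear. Data processing follows by applying the channel to the first block only. Additivity holds because a direct sum of revealing tuples is revealing. For multiplicativity, let $A\oplus R$ and $B\oplus R'$ be balanced. Their tensor product is the direct sum of $A\otimes B$ and
\[
(A\otimes R')\oplus(R\otimes B)\oplus(R\otimes R'),
\]
and the latter tuple is revealing.

Finally, the product of the $r$ cyclic shifts of a scalar tuple $(t_1,\ldots,t_r)$ is $(t,\ldots,t)$, where $t=t_1\cdots t_r$. Hence $\Phi(t_1,\ldots,t_r)^r=\Phi(t,\ldots,t)=t$. A commuting tuple is a direct sum of scalar tuples, which gives the last claim.\qed

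\subsection{Proof of Lemma~\ref{lem:split} (Reduction to two outcomes)}\label{app:split}

We suppress the index $n$, and all limits are in operator norm. Set
\[
m:=|\mathcal X|,\qquad S:=\sum_xM_x,\qquad L:=\sum_x|x\rangle\otimes M_x^{1/2}.
\]
Then $L^\dagger L=S$, and $S$ is invertible for large $n$. Define
\begin{equation}
T:=I+L(S^{-2}-S^{-1})L^\dagger=\sum_{x,y}|x\rangle\langle y|\otimes T_{xy}.
\end{equation}
It satisfies
\begin{equation}
L^\dagger TL=S+(I-S)=I,\qquad\|T-I\|=\|S^{-1}-I\|\to0.
\end{equation}
For each unordered pair $\{x,y\}$, fix an order and put
\begin{equation}
G_{xy}:=\begin{bmatrix}T_{xx}&(m-1)T_{xy}\\(m-1)T_{yx}&T_{yy}\end{bmatrix},\qquad
K_{xy}:=\frac{G_{xy}^{1/2}}{\sqrt{m-1}}\begin{bmatrix}M_x^{1/2}\\M_y^{1/2}\end{bmatrix}.
\end{equation}
Since $m$ is fixed, $\|G_{xy}-I\|\to0$. Thus $G_{xy}$ is positive definite for large $n$, and $K_{xy}$ is well defined. Each $x$ lies in $m-1$ pairs, and so
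\begin{equation}
\sum_{\{x,y\}}K_{xy}^\dagger K_{xy}=\sum_{x,y}M_x^{1/2}T_{xy}M_y^{1/2}=L^\dagger TL=I.
\end{equation}
On the output space of $K_{xy}$, consider the PSD operators
\begin{equation}
N:=G_{xy}^{-1/2}\begin{bmatrix}I&0\\0&0\end{bmatrix}G_{xy}^{-1/2},\qquad
N':=G_{xy}^{-1/2}\begin{bmatrix}0&0\\0&I\end{bmatrix}G_{xy}^{-1/2}.
\end{equation}
Their sum is $G_{xy}^{-1}$, whose distance from $I$ tends to zero. They also obey the exact identities
\begin{equation}
K_{xy}^\dagger NK_{xy}=\frac{M_x}{m-1},\qquad K_{xy}^\dagger N'K_{xy}=\frac{M_y}{m-1}.
\end{equation}
Therefore $K_{xy}AK_{xy}^\dagger$ admits the rates $u_x,u_y$.\qed

\subsection{Proof of Proposition~\ref{prop:key} (Bound from approximate measurements)}\label{app:key}

Write $\xi:=\liminf_n-\frac1n\ln\Phi(A^n)$ and $\mu:=\min_x\bar u_x$. Decreasing the entries of a rate vector preserves Definition~\ref{def:rates}, so we may assume that $\bar u_x=\mu$ for all $x$. Multiplying $A^n$ by $e^{n\mu}$ subtracts $\mu$ from $\xi$ and from every entry of every rate. It thus suffices to prove that $\xi\geq0$ when all the rates have mean zero. For such a family, let $\Delta:=\max_{x,y}\|u_x-u_y\|_2$.

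\medskip
\noindent\underline{\textbf{Step 1}: A crude bound.}
For large $n$ we have $\sum_xM^n_x\geq I/2$, and hence $\Tr A^n_i\leq2C\sum_xe^{-nu_x(i)}$. Fix any $x_0\in\mathcal X$. By~\eqref{eq:trace},
\begin{equation}
\xi\geq\frac1r\sum_i\min_xu_x(i)\geq\frac1r\sum_i\big(u_{x_0}(i)-\Delta\big)=-\Delta.
\end{equation}
Consequently, there is a smallest $c\in[0,1]$ such that
\begin{equation}\label{eq:c}
\xi\geq-c\Delta
\end{equation}
for \emph{every} sequence of tuples and \emph{every} finite family of mean-zero rates that it admits. We show that $c=0$.

\medskip
\noindent\underline{\textbf{Step 2}: An improvement for two outcomes.}
Suppose that $(A^n)_n$ admits two mean-zero rates $u,v$, and set $w:=u-v$. For a permutation $\pi$ of $[r]$, write $(\pi w)(i):=w(\pi(i))$ and $(\pi A)_i:=A_{\pi(i)}$.

The average of $(\pi w)(\pi w)^T$ over all $\pi$ commutes with permutations, annihilates the constant vector, and has trace $\|w\|_2^2$. It is therefore $\|w\|_2^2/(r-1)$ times the projection onto the mean-zero vectors. So the average of $\langle w,\pi w\rangle^2$ equals $\|w\|_2^4/(r-1)$, and some $\pi$ satisfies
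\begin{equation}\label{eq:theta}
|\langle w,\pi w\rangle|\leq\theta\|w\|_2^2,\qquad\theta:=\frac1{\sqrt{r-1}}<1.
\end{equation}
This is the only step that uses $r\geq3$.

By symmetry and multiplicativity, $\Phi(A^n\otimes\pi A^n)=\Phi(A^n)^2$. Tensor products of the two measurement operators show that $(A^n\otimes\pi A^n)_n$ admits the four mean-zero rates
\[
u+\pi u,\qquad u+\pi v,\qquad v+\pi u,\qquad v+\pi v.
\]
Up to sign, their differences are $w$, $\pi w$, $w+\pi w$, and $w-\pi w$. By~\eqref{eq:theta}, each has norm at most $\sqrt{2+2\theta}\,\|w\|_2$. Applying~\eqref{eq:c} to the product sequence gives $2\xi\geq-c\sqrt{2+2\theta}\,\|w\|_2$. That is,
\begin{equation}\label{eq:binary}
\xi\geq-\lambda c\,\|u-v\|_2,\qquad\lambda:=\sqrt{\frac{1+\theta}2}<1.
\end{equation}

\medskip
\noindent\underline{\textbf{Step 3}: The same improvement for any number of outcomes.}
Now take any sequence admitting a finite family of mean-zero rates. If there is only one rate, then $\Delta=0$ and $\xi\geq0$ by Step~1. Otherwise, Lemma~\ref{lem:split} and~\eqref{eq:instrument} give
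\begin{equation}
\Phi(A^n)\leq\sum_{\{x,y\}}\Phi\big(K^n_{xy}A^n(K^n_{xy})^\dagger\big).
\end{equation}
The number of terms does not depend on $n$. By~\eqref{eq:binary}, each term has exponent at least $-\lambda c\|u_x-u_y\|_2\geq-\lambda c\Delta$. Thus~\eqref{eq:c} holds with $\lambda c$ in place of $c$. The minimality of $c$ gives $c\leq\lambda c$, and so $c=0$.\qed

\subsection{Asymptotically commuting observables}

The approximate measurements in both theorems are built from the following operators.

\begin{lemma}[Log-likelihood observables]\label{lem:obs}
Let $\rho_1,\ldots,\rho_r$ be invertible states on $\mathbb C^d$. There are Hermitian operators $X^n_i$ on $(\mathbb C^d)^{\otimes n}$ with the following properties.
\begin{enumerate}
\item[(a)] $\sup_n\|X^n_i\|<\infty$ and $\|[X^n_i,X^n_j]\|\to0$.
\item[(b)] $\Tr[\rho_i^{\otimes n}\one(X^n_i\geq a)]\leq e^{-na}$ for every $a\in\mathbb R$.
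\item[(c)] $\sum_is_iX^n_i\geq\big(H_s(\rho_1,\ldots,\rho_r)-o(1)\big)I$ for every probability vector $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The symmetric subspace of $(\mathbb C^d\otimes\mathbb C^d)^{\otimes n}$ has dimension $g_n\leq(n+1)^{d^2}$. Let $\Omega_n$ be the marginal on $(\mathbb C^d)^{\otimes n}$ of the maximally mixed state on this subspace~\cite{CKR09,HT16}. Purifying $\tau$ shows that $\tau^{\otimes n}\leq g_n\Omega_n$ for every state $\tau$. In particular, $g_n^{-1}d^{-n}I\leq\Omega_n\leq I$. The state $\Omega_n$ commutes with $U^{\otimes n}$ for every unitary $U$, and hence with $\ln\tau^{\otimes n}$ for every invertible $\tau$. Set
\begin{equation}
X^n_i:=\frac1n\big(\ln\Omega_n-\ln\rho_i^{\otimes n}\big).
\end{equation}
These operators are uniformly bounded. The commutator $[X^n_i,X^n_j]$ is $n^{-2}$ times the sum of $[\ln\rho_i,\ln\rho_j]$ over the $n$ sites, which proves~(a). Part~(b) follows from $\rho_i^{\otimes n}=\Omega_ne^{-nX^n_i}$, in which the two factors commute, and from $\Tr\Omega_n=1$.

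For~(c), the operator $\tau:=e^{H_s}\exp(\sum_is_i\ln\rho_i)$ is a state. Operator monotonicity of the logarithm gives
\[
\sum_is_i\ln\rho_i^{\otimes n}=\ln\tau^{\otimes n}-nH_sI\leq\ln\Omega_n+(\ln g_n-nH_s)I.\qedhere
\]
\end{proof}

We use (a) and (c) in the following form. Consider the $C^*$-algebra of bounded sequences of operators on the spaces $(\mathbb C^d)^{\otimes n}$, modulo the sequences that tend to zero in norm. The quotient map respects continuous functional calculus. By~(a), the images $x_i$ of $(X^n_i)_n$ commute, so we may regard them as real continuous functions on a compact space. By~(c), they satisfy $\sum_is_ix_i\geq H_s$ pointwise.

\subsection{Proof of Theorem~\ref{thm:main} (Tuples with two distinct states)}\label{app:main}

First let $\rho$ and $\sigma$ be invertible. Put $\alpha:=k/r$ and $H:=-\ln Q^\flat_\alpha(\rho,\sigma)$. Let $X$ and $Y$ be the observables of Lemma~\ref{lem:obs} for $\rho$ and $\sigma$, with the index $n$ suppressed, and let $x,y$ be their images in the quotient algebra.

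\medskip
\noindent\underline{\textbf{Step 1}: Nearly orthogonal spectral subspaces.}
We claim that
\begin{equation}\label{eq:orth}
\alpha a+(1-\alpha)b<H\quad\Longrightarrow\quad\|\one(X\leq a)\,\one(Y\leq b)\|\to0.
\end{equation}
Choose $\eta>0$ with $\alpha a+(1-\alpha)b+\eta<H$. Let $f$ be a continuous function equal to one on $(-\infty,a]$ and to zero on $[a+\eta,\infty)$. Let $g$ be such a function for $b$. Since $\alpha x+(1-\alpha)y\geq H$, we have $f(x)g(y)=0$, which means that $\|f(X)g(Y)\|\to0$. Multiplying by $\one(X\leq a)$ on the left and by $\one(Y\leq b)$ on the right proves~\eqref{eq:orth}.

\medskip
\noindent\underline{\textbf{Step 2}: An approximate measurement.}
Fix $\varepsilon>0$. Choose finitely many disjoint intervals $[a_l,a_l+\varepsilon)$ that cover the spectrum of $X$ for every $n$. Define $b_l$ by
\begin{equation}\label{eq:line}
\alpha a_l+(1-\alpha)b_l=H-\varepsilon,
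\end{equation}
and set
\[
E_l:=\one(a_l\leq X<a_l+\varepsilon),\qquad P_l:=\one(X<a_l),\qquad Q_l:=\one(Y<b_l).
\]
Then $\sum_lE_l=I$ and $E_lP_l=0$. Since $\alpha(a_l+\varepsilon)+(1-\alpha)b_l<H$, the claim~\eqref{eq:orth} gives $\|P_lQ_l\|\to0$ and $\|E_lQ_l\|\to0$.

Let $\Pi_l$ be the projection onto $\ker P_l\cap\ker Q_l=\ker(P_l+Q_l)$. Every nonzero eigenvalue of $P_l+Q_l$ is within $\|P_lQ_l\|$ of one. Indeed, write $P_l=VV^\dagger$ and $Q_l=WW^\dagger$ with isometries $V$ and $W$. Then $P_l+Q_l$ has the same nonzero eigenvalues as
\[
\begin{bmatrix}I&V^\dagger W\\W^\dagger V&I\end{bmatrix}.
\]
It follows that $\|(I-\Pi_l)-(P_l+Q_l)\|\leq\|P_lQ_l\|$, and so
\begin{equation}
\|E_l-E_l\Pi_l\|\leq\|P_lQ_l\|+\|E_lQ_l\|\to0.
\end{equation}
The PSD operators $M_l:=\Pi_lE_l\Pi_l$ therefore satisfy $\|\sum_lM_l-I\|\to0$.

\medskip
\noindent\underline{\textbf{Step 3}: The rates.}
We have $M_l\leq\Pi_l$, and $\Pi_l$ is bounded by both $\one(X\geq a_l)$ and $\one(Y\geq b_l)$. Lemma~\ref{lem:obs}(b) gives
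\begin{equation}
\Tr[M_l\rho^{\otimes n}]\leq e^{-na_l},\qquad\Tr[M_l\sigma^{\otimes n}]\leq e^{-nb_l}.
\end{equation}
Hence the tensor powers of $(\rho^{\times k},\sigma^{\times(r-k)})$ admit the rates $(a_l^{\times k},b_l^{\times(r-k)})$. By~\eqref{eq:line}, each of these has mean $H-\varepsilon$. Proposition~\ref{prop:key} and multiplicativity yield
\[
-\ln\FF(\rho^{\times k},\sigma^{\times(r-k)})\geq H-\varepsilon.
\]
Letting $\varepsilon\downarrow0$ proves~\eqref{eq:main} for invertible states.

For general states, \eqref{eq:monotone}, homogeneity, and the invertible case give
\[
\FF(\rho^{\times k},\sigma^{\times(r-k)})\leq\Phi\big((\rho+\delta I)^{\times k},(\sigma+\delta I)^{\times(r-k)}\big)\leq Q^\flat_\alpha(\rho+\delta I,\sigma+\delta I),
\]
and we let $\delta\downarrow0$. The equality for $F^\flat_r$ holds by definition.\qed

\subsection{Proof of Theorem~\ref{thm:general} (Arbitrary tuples)}\label{app:general}

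Let the states be invertible, and fix a probability vector $s$ and $\varepsilon>0$. With $X_i$ from Lemma~\ref{lem:obs} and $(\cdot)_+$ denoting the positive part, put
\begin{equation}
W_i:=\big(X_i-(H_s-\varepsilon)I\big)_+,\qquad S:=\sum_iW_i^2.
\end{equation}
Lemma~\ref{lem:obs}(c) gives $\sum_is_iW_i\geq\frac\varepsilon2I$ for large $n$. By operator convexity of the square,
\[
S\geq\sum_is_iW_i^2\geq\Big(\sum_is_iW_i\Big)^2\geq\frac{\varepsilon^2}4I.
\]
Define $M_i:=W_iS^{-1}W_i$. The images of the $W_i$ in the quotient algebra commute, so the image of $\sum_iM_i$ is the identity. In other words, $\|\sum_iM_i-I\|\to0$.

Since $W_i^2\leq S$, we have $M_i\leq I$. Since $M_i$ is supported on the range of $W_i$, we even have $M_i\leq\one(X_i\geq H_s-\varepsilon)$. Thus
\[
\Tr[M_i\rho_i^{\otimes n}]\leq e^{-n(H_s-\varepsilon)},\qquad\Tr[M_i\rho_j^{\otimes n}]\leq1\quad(j\neq i).
\]
The tensor powers of $(\rho_1,\ldots,\rho_r)$ therefore admit $r$ rates, each of mean $(H_s-\varepsilon)/r$. Proposition~\ref{prop:key} and the limit $\varepsilon\downarrow0$ give $\FF^r\leq e^{-H_s}$.

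For general states in dimension $d$, \eqref{eq:monotone} and homogeneity give
\[
\FF(\rho_1,\ldots,\rho_r)^r\leq(1+d\delta)^{r-1}e^{-H_s(\rho_1+\delta I,\ldots,\rho_r+\delta I)},
\]
and we let $\delta\downarrow0$. Optimizing over $s$ proves the first inequality in~\eqref{eq:general}. The second follows by taking $s$ uniform.

To see that the power is optimal, let $0<t<1$, $\rho_1=\operatorname{diag}(t,1-t)$, and $\rho_2=\cdots=\rho_r=\operatorname{diag}(1,0)$. Then $\FF=t^{1/r}$ by Proposition~\ref{prop:ext}, while $e^{-H_s}=t^{s_1}$ whenever $s_1<1$. The first inequality in~\eqref{eq:general} is thus an equality, with both sides equal to $t$.\qed

\subsection{Proof of Proposition~\ref{prop:three} (More than two distinct states)}\label{app:three}

Symmetry, the direct-sum property, and multiplicativity are inherited from $\#$ and $F^\flat_m$. Data processing follows from that of $F^\flat_m$, its monotonicity, and the inequality $\mathcal N(A\#B)\leq\mathcal N(A)\#\mathcal N(B)$. The function $\FF'$ equals one on equal states. It is faithful because
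\[
\FF'\leq\prod_{i<j}\big(\Tr[\rho_i\#\rho_j]\big)^{1/m}\leq\prod_{i<j}F(\rho_i,\rho_j)^{1/m}.
\]

Both $\FF'$ and $F^\flat_r$ are homogeneous of degree $1/r$ in each argument, so we may compare them on unnormalized operators. With Pauli matrices $\sigma_X,\sigma_Z$ and $t>0$, take
\begin{equation}
A_1=e^{t(\sigma_Z+\sigma_X)},\qquad A_2=e^{t(\sigma_Z-\sigma_X)},\qquad A_3=e^{-2t\sigma_Z},\qquad A_i=I\quad(i>3).
\end{equation}
The logarithms sum to zero, so $F^\flat_r(A)=2$. Since $\ln(A_i\#I)=\frac12\ln A_i$, we also have
\[
\FF'(A)=\Tr e^{L/m},\qquad L:=\sum_{1\leq i<j\leq3}\ln(A_i\#A_j).
\]

Let $B=e^{b\,\hat b\cdot\vec\sigma}$ and $C=e^{c\,\hat c\cdot\vec\sigma}$, where $b,c\geq0$ and $\hat b\neq\hat c$ are fixed unit vectors. These $2\times2$ matrices have determinant one, so $B\#C=(B+C)/\sqrt{\det(B+C)}$~\cite[Section~4.1]{Bha07}. Moreover,
\[
\det(B+C)=2+2\cosh b\cosh c-2(\hat b\cdot\hat c)\sinh b\sinh c
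\]
is of order $e^{b+c}$, and $\|B+C\|$ is of order $e^{\max\{b,c\}}$. Hence $\ln(B\#C)$ is traceless, has the same eigenvectors as $B+C$, and has norm $|b-c|/2+O(1)$.

For $A_1,A_2,A_3$, the parameter $b$ equals $\sqrt2t,\sqrt2t,2t$, respectively. Thus $\ln(A_1\#A_2)=O(1)$. For $i=1,2$, the matrix $e^{-2t}(A_i+A_3)$ tends to the projection onto the $-1$ eigenspace of $\sigma_Z$, so
\[
\frac1t\ln(A_i\#A_3)\to-\Big(1-\frac1{\sqrt2}\Big)\sigma_Z.
\]
Therefore $L/t\to-(2-\sqrt2)\sigma_Z$, and $\FF'(A)\to\infty$ as $t\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:pairwise} (Pairwise factorization)}\label{app:pairwise}

Let $P=(P_1,\ldots,P_r)$ be the commuting tuple in which $P_i$ is the uniform distribution on the $r-1$ unordered pairs that contain $i$.

\medskip
\noindent\underline{\textbf{Step 1}: $\FF(P)>0$.}
Let $\psi_1,\ldots,\psi_r$ be unit vectors representing pairwise distinct pure states on which $\FF$ is positive. Choose $n$ such that $|\langle\psi_i|\psi_j\rangle|^n\leq1/(r-1)$ for all $i\neq j$. For each pair $i<j$, choose unit vectors $\phi_{ij},\phi_{ji}\in\mathbb C^2$ with $\langle\phi_{ij}|\phi_{ji}\rangle=(r-1)\langle\psi_i|\psi_j\rangle^n$. The vectors
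\begin{equation}
\chi_i:=\frac1{\sqrt{r-1}}\sum_{j\neq i}|\{i,j\}\rangle\otimes|\phi_{ij}\rangle
\end{equation}
have the same Gram matrix as the vectors $\psi_i^{\otimes n}$. Some channel therefore maps each $\psi_i^{\otimes n}$ to $\chi_i$. Measuring the first register and discarding the second produces $P_i$. Hence $\FF(P)\geq\FF(\psi_1,\ldots,\psi_r)^n>0$.

No outcome has positive probability under three of the $P_i$, so the Matusita fidelity of $P$ is zero. Thus $\FF$ does not reduce to the Matusita fidelity.

\medskip
\noindent\underline{\textbf{Step 2}: Factorization.}
Let $\tau$ be a family that assigns to each pair $\{i,j\}$ two states $\tau_{ij},\tau_{ji}$ on a common space. Define a tuple $E(\tau)$, with one block for each pair, by
\begin{equation}
E(\tau)_i:=\frac1{r-1}\sum_{j\neq i}|\{i,j\}\rangle\langle\{i,j\}|\otimes\tau_{ij},
\end{equation}
and set $G(\tau):=\FF(E(\tau))/\FF(P)$.

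For two families $\tau$ and $\tau'$, channels convert $E(\tau)\otimes E(\tau')$ and $E(\tau\otimes\tau')\otimes P$ into each other. To see this, note that the $i$th entry of either tuple carries two independent flags, each distributed as $P_i$. If both flags equal $\{i,j\}$, then the accompanying state is $\tau_{ij}\otimes\tau'_{ij}$ in either case, and nothing needs to be done. If the flags differ, then their intersection identifies $i$, and the required state can be prepared. It follows that
\begin{equation}\label{eq:G}
G(\tau\otimes\tau')=G(\tau)G(\tau').
\end{equation}

For $i<j$, let $f_{ij}(\rho,\sigma)$ be the value of $G$ on the family with $(\tau_{ij},\tau_{ji})=(\rho,\sigma)$ and one-dimensional systems at all other pairs. This function is multiplicative by~\eqref{eq:G}. It satisfies data processing, because a channel can be applied conditionally on the flag. It is normalized, because $E(\tau)$ can always be converted into $P$, and the conversion is reversible when $\rho=\sigma$.

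Every family is a tensor product of families of this special form, so $G(\tau)=\prod_{i<j}f_{ij}(\tau_{ij},\tau_{ji})$. Now take $\tau_{ij}=\rho_i$ for all $j\neq i$. Then $E(\tau)=P\otimes(\rho_1,\ldots,\rho_r)$, and so $G(\tau)=\FF(\rho_1,\ldots,\rho_r)$. This proves the factorization.

Finally, suppose that $\FF$ is continuous on qubit states. Tuples of pairwise distinct pure qubit states come arbitrarily close to a tuple of equal states, where $\FF=1$. Hence $\FF$ is positive on one of them.\qed

\end{document}
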